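# The Limits of Privacy Amplification via Compression: A Universal Trade-off and a Trilemma with a Trusted Server

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Song, Özgür and Kairouz showed that a trusted server can estimate a Euclidean mean or a histogram from $b$-bit messages under differential privacy (DP), paying essentially only for the harder of the two constraints. We determine how far this extends to arbitrary linear statistics.

First, every compressor amplifies privacy. Suppose that a workload has metric entropy $H$, and that $M$ non-private $b$-bit messages suffice to answer any one of its queries. Then, at constant accuracy, $O(H(1/\varepsilon+M))$ clients suffice to answer all queries under $\varepsilon$-DP. An analogous bound holds under approximate DP.

Second, these bounds cannot be improved in general, and the two costs can multiply. We give a workload of moments of $d$ binary attributes for which $\tilde O(\sqrt d)$ clients suffice under approximate DP alone and $\tilde O(m)$ suffice under the bit budget alone. Under both constraints it needs $\tilde\Theta(m\sqrt d)$ clients, even with unlimited secret shared randomness.

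Finally, we find the optimal three-way trade-off, up to logarithmic factors, for pairwise correlations within blocks of attributes. It contains a term of order $(nb)^{-4/3}$ that neither constraint produces alone.

## 1 Introduction

In federated analytics, a server estimates population statistics from short messages sent by $n$ clients. Under central DP the server is trusted, and only its published estimate must be private. Short messages and privacy each reduce accuracy. A system designer needs to know what happens when both are imposed.

For two canonical problems, Chen, Song, Özgür and Kairouz [1] gave the best possible answer. Each client sends a randomly chosen part of its record, and the choice is hidden from whoever reads the estimate. The hidden choice amplifies privacy by just enough to offset the larger sensitivity of the compressed estimator. For Euclidean mean estimation at constant accuracy, about $\sqrt d/\varepsilon+d/b$ clients then suffice. This is the sum of the two separate costs.

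Is this a general law? In the local model it is, because a randomizer with $\varepsilon\le1$ can be simulated with $O(1)$ bits [2]. In the central model, the known arguments use the structure of a particular compressor. The obvious general method is to decode batches of clients and feed the decoded values to a private mechanism. This multiplies the two sample complexities and gives no amplification.

We show that some amplification is always available. Any compressor can be decoded so that it amplifies privacy as subsampling does, even if it was designed without regard to privacy. We also show that, in general, nothing more is available.

The obstruction appears as soon as one goes beyond first moments. One coordinate of a record is useful for estimating a mean, but attributes must be sent together to reveal a correlation. An efficient client therefore spends its bits on a few groups of attributes, and each group is described by few clients. Secret randomness hides who those clients are. It cannot prevent the estimate from being strongly correlated with their records.

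**Our contributions.** Throughout, $\varepsilon\le1$.

- We prove privacy amplification via compression for every workload of linear queries (Theorems 4.2 and 4.4). Under pure DP, compression is free once $\varepsilon\le1/M$, where $M$ is the non-private cost of answering one query from $b$-bit messages.
- We construct workloads that attain these bounds (Theorem 5.1). At $\varepsilon=1$, their joint sample complexity is the product of the separate ones, up to logarithmic factors. To our knowledge, this is the first polynomial privacy-accuracy-communication trilemma for linear statistics with a trusted server.
- We determine the optimal mean squared error for block correlations (Theorems 6.1 and 6.2). The penalty thus occurs already for second moments, and it survives sequential interaction.

| Problem | Privacy only | $b$ bits only | Both |
|---|---|---|---|
| Euclidean mean, $\delta>0$ [1] | $\sqrt d/\varepsilon$ | $d/b$ | $\sqrt d/\varepsilon+d/b$ |
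| Any workload, $\delta=0$ (Theorem 4.2) | $H/\varepsilon$ | at least $M$ | at most $H(1/\varepsilon+M)$ |
| Moments, $\varepsilon=1$, $\delta=0$ (Theorem 5.1) | $d$ | $m$ | $md$ |
| Moments, $\varepsilon=1$, $\delta>0$ (Theorem 5.1) | $\sqrt d$ | $m$ | $m\sqrt d$ |

*Table 1: Number of clients at small constant accuracy. Logarithmic factors and constant-factor changes in accuracy are hidden.*

**Notation.** Logarithms are natural, and $c,C$ denote positive absolute constants that may change between uses. We write $Y^n=(Y_1,\dots,Y_n)$ and $Pq=\mathbb E_{x\sim P}\,q(x)$. For a channel $W$, we write $Wg(x)=\mathbb E_{y\sim W(\cdot|x)}\,g(y)$, and $PW$ is the output law on input $P$. Norms of vectors are Euclidean unless marked otherwise.

## 2 Problem Formulation

**Distributed query release.** Let $\mathcal X$ be a finite set with at least two elements. A *workload* is a closed set $\mathcal Q$ of queries $q:\mathcal X\to[-1,1]$. It defines the distance $\|P-P'\|_{\mathcal Q}=\max_q|Pq-P'q|$. This covers mean estimation in any norm, by taking the dual unit ball as the workload.

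Clients hold independent samples $x_1,\dots,x_n$ from an unknown $P$. In a *$b$-bit scheme*, the clients and the server share a seed $R$ that is independent of the data. Client $i$ sends $Y_i=\mathsf{enc}_i(x_i,R)\in\{0,1\}^b$. The server publishes a randomized function $\hat\mu=(\hat\mu_q)_q$ of $(Y^n,R)$. As in [1], neither the seed nor the messages are published.

The seed may include the clients' private coins. We may assume that it has finite range, since there are finitely many encoders. Schemes are non-interactive unless they are called *sequential*, in which case $\mathsf{enc}_i$ may also depend on $Y^{i-1}$.

**Definition 2.1 (Differential privacy).** A scheme is $(\varepsilon,\delta)$-DP if, for all datasets $x^n,x'^n$ that differ in one entry and all events $E$,
$$\Pr[\hat\mu\in E\mid x^n]\le e^\varepsilon\Pr[\hat\mu\in E\mid x'^n]+\delta .$$

We assume $0<\varepsilon\le1$ and $0\le\delta\le1/2$.

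**Sample complexity.** For $0<\alpha\le1$, a scheme is *$\alpha$-accurate* if, for every $P$, we have $\max_q|\hat\mu_q-Pq|\le\alpha$ with probability at least $0.9$. Let $N_\alpha(\varepsilon,\delta,b)$ be the least $n$ for which an $\alpha$-accurate, $(\varepsilon,\delta)$-DP, $b$-bit scheme exists. Dropping the bit budget defines $N^{\rm priv}_\alpha(\varepsilon,\delta)$. Dropping privacy defines $N^{\rm comm}_\alpha(b)$.

Finally, let $M_\alpha(b)\le N_\alpha^{\rm comm}(b)$ be the least $n$ for which a single non-private $b$-bit scheme satisfies $\Pr[|\hat\mu_q-Pq|\le\alpha]\ge0.9$ for each $P$ and each $q$ separately.

## 3 Related Works

**Privacy with communication constraints.** The two constraints are compatible in the local model [2, 3]. For central DP, the closest work is [1]. Its approach was extended to streaming in [4], and to block sampling with two servers in [5]. Exact simulation of privacy mechanisms gives another route to Euclidean mean estimation [6]. The first scheme in [1] has a noise floor that does not depend on $\varepsilon$, which its authors remove by pre-selecting coordinates. Our lower bounds show that, for other workloads, no scheme removes such a floor.

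**Privacy with other resource constraints.** Privacy can increase the memory needed by streaming algorithms [7, 8], and it can rule out sublinear running time [9]. The last result is closest in spirit to Theorem 5.1, since it uses fingerprinting to force a private algorithm to read many records. In our setting every record is read in full by an arbitrary encoder. The main work is to show that most of the resulting messages are useless for the queries that matter.

**Techniques.** Algorithms 1 and 2 adapt the net mechanism [10] and private multiplicative weights [11, 12]. Lemma 4.1 uses the duality between two-point testing and affine estimation [13, 14]. Theorem 5.1 uses a Nisan–Wigderson design [15], a Fourier argument in the style of Gavinsky et al. [16], packing [17] and fingerprinting [18, 19]. Theorem 6.2 combines the score attack [20] with the Fisher information approach to communication constraints [21]. Applied separately, those two methods give only the separate costs. We choose between them for each client and each block.

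## 4 Amplification for Arbitrary Workloads

An arbitrary decoder may be very sensitive to a single record. Our first step replaces it by an average of bounded terms. In this section, $M=M_\alpha(b)$ and
$$V=4+10\alpha^2M\ \le\ B=4+10\alpha M .$$

**Lemma 4.1 (Linear decoding).** There are a channel $W$, implementable with $b$ bits and a shared seed, and real functions $g_q$ on its finite output set such that, for all $q\in\mathcal Q$ and $x\in\mathcal X$,
$$|Wg_q(x)-q(x)|\le\alpha,\qquad |g_q|\le B,\qquad Wg_q^2(x)\le V .$$

A report can thus have influence as large as $B$, while its mean influence is at most $2$ and its second moment is at most $B$. These are the moments of subsampling at rate $1/B$. They are all that the privacy analysis needs.

Each client runs $W$ with an independent seed. From the reports $Y_i$, the server computes $\bar g_q=\frac1n\sum_ig_q(Y_i)$. We include the negatives of the queries in the workload, with $g_{-q}=-g_q$.

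Let $\mathcal C$ be a largest set of distributions with pairwise distances greater than $2\alpha$, and let $H=\log|\mathcal C|$. We assume $|\mathcal C|\ge2$, since otherwise no data are needed. For each pair in $\mathcal C$, choose a query that attains their distance. Let $\mathcal Q'$ consist of these queries and their negatives, so that $|\mathcal Q'|\le|\mathcal C|^2$.

> **Algorithm 1: Soft-max net mechanism**
>
> 1. Set $\lambda=\alpha^{-1}\log(20|\mathcal C|^3)$.
> 2. Sample $\hat\theta\in\mathcal C$, giving $\theta$ probability proportional to $\big(\sum_{q\in\mathcal Q'}e^{\lambda(\bar g_q-\theta q)}\big)^{-1}$.
> 3. Return $\hat\mu_q=\hat\theta q$ for every $q\in\mathcal Q$.

**Theorem 4.2 (Pure DP).** For every workload and every $b\ge1$, Algorithm 1 achieves
$$N_{11\alpha}(\varepsilon,0,b)\le CH\Big(\frac1{\alpha\varepsilon}+\frac1{\alpha^2}+M\Big).$$
Moreover, $N^{\rm priv}_\alpha(\varepsilon,0)\ge0.8H/\varepsilon$.

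The second statement is the standard packing bound. Combining the two gives a comparison in which the geometry of the workload does not appear.

**Corollary 4.3.** For every workload and every $b\ge1$,
$$N_{11\alpha}(\varepsilon,0,b)\le C\alpha^{-2}\,N^{\rm priv}_\alpha\big(\min\{\varepsilon,1/M\},0\big).$$

At constant accuracy, a bit budget therefore never costs more than tightening the privacy parameter to $1/M$.

For example, in $\ell_1$ frequency estimation on $d$ items we have $H=O(d)$. We also have $M=O(\lceil d/2^b\rceil)$, because a client can report its item whenever it falls in a shared random set of $2^b-1$ items. Theorem 4.2 gives $O(d/\varepsilon+d^2/2^b)$ clients. This recovers the additive trade-off of [1] for that problem, now under pure DP.

### 4.1 Approximate differential privacy

When $\delta>0$ and the workload has $k$ queries, the server can reuse the same reports in many adaptive steps.

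> **Algorithm 2: Multiplicative weights on compressed reports**
>
> 1. Set $T=\lceil\alpha^{-2}\log|\mathcal X|\rceil$ and $\lambda=20\alpha^{-1}\log(2k)$. Let $P_1$ be uniform on $\mathcal X$.
> 2. For $t=1,\dots,T$, sample $q_t\in\pm\mathcal Q$, giving $q$ probability proportional to $e^{\lambda(\bar g_q-P_tq)}$. Then set $P_{t+1}(x)\propto P_t(x)e^{\alpha q_t(x)}$.
> 3. Return $\hat\mu_q=\frac1T\sum_tP_tq$.

**Theorem 4.4 (Approximate DP).** For every workload of $k$ queries, every $b\ge1$ and every $\delta>0$, Algorithm 2 achieves
$$N_{7\alpha}(\varepsilon,\delta,b)\le C\,\frac{\log(2k)\sqrt{\log|\mathcal X|\,\log(1/\delta)}}{\alpha^2}\Big(\frac1\varepsilon+\alpha M\Big).$$

For $\varepsilon\le1/(\alpha M)$, this is the bound of private multiplicative weights without compression. One cannot prove it by amplifying each step and composing, because all steps use the same hidden seeds. We instead analyze the likelihood ratio of the whole run.

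## 5 Distributed Moment Estimation

In Theorems 4.2 and 4.4, the quantity $M$ is multiplied by the full cost of privacy at $\varepsilon=1$. We now show that this is necessary.

Let $\mathcal X=\{\pm1\}^d$ with $d$ sufficiently large, and let $1\le m\le d^{10}$. Put $w=\lfloor d/100\rfloor$ and $r=\lceil200\log d\rceil$. Fix *tables* $I_1,\dots,I_m\subseteq[d]$ of size $w$ whose pairwise intersections have size at most $w/50$. Such tables exist, because two random $w$-sets violate the condition with probability at most $e^{-w/300}$. The workload consists of the moments
$$\chi_S(x)=\prod_{a\in S}x_a,\qquad |S|\le2r,\quad S\subseteq I_j\text{ for some }j .$$
The budget is $b=w$, so a client may send a constant fraction of its raw record.

**Theorem 5.1 (The costs multiply).** For this workload and every fixed $\alpha$,
$$N^{\rm comm}_\alpha(b)=O(m\log^2d),\qquad N^{\rm priv}_\alpha(1,0)=O(d\log^2d),$$
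$$N^{\rm priv}_\alpha(1,\delta)=O\big(\sqrt{d\log(1/\delta)}\,\log^2d\big).$$
However, for $\delta\le1/(100md)$,
$$N_{1/10}(1,0,b)\ge\frac{c\,md}{\log^2d},\qquad N_{1/10}(1,\delta,b)\ge\frac{c\,m\sqrt d}{\log d}.$$

Take $m=\lceil\sqrt d\rceil$ and $\delta=d^{-2}$. Then $\tilde O(\sqrt d)$ clients suffice under either constraint, but $\tilde\Omega(d)$ are needed under both.

The proof shows that an arbitrary $b$-bit message exposes at most eight tables on average. On a table that is not exposed, the message is nearly independent of $\Omega(d/\log d)$ randomly chosen moments, taken jointly. On those moments, every scheme behaves like subsampling at rate $O(1/m)$.

Point masses that differ on $I_1$ are at distance $2$, so $H\ge w\log2$ for $\alpha<1$. Theorems 4.2 and 5.1 therefore give the following.

**Corollary 5.2.** For this workload, fixed $\alpha\le1/10$ and every $\varepsilon\le1$,
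$$N_\alpha(\varepsilon,0,b)=\tilde\Theta\big(d(1/\varepsilon+m)\big).$$

Thus Theorem 4.2 is optimal at every privacy level, up to logarithmic factors.

## 6 The Optimal Trade-off for Pairwise Correlations

Split $d=mw$ binary attributes into $m$ disjoint blocks of size $w\ge2$. The workload consists of the $k=m\binom w2$ products $x_ax_{a'}$ of two attributes in the same block. We measure the mean squared error per query,
$$\mathcal E=\sup_P\frac1k\sum_q\mathbb E(\hat\mu_q-Pq)^2 .$$
Let $w\le b\le d$, put $\nu=nb/d$, and define
$$F=\frac d{nb}+\frac k{n^2\varepsilon^2}+w^{2/3}\Big(\frac d{nb}\Big)^{4/3}.$$
We work in the range $F\le1/w$. There, the Frobenius error of a typical block is at most of the order of the norm of the identity matrix.

> **Algorithm 3: Two-level subsampled Gaussian mechanism**
>
> 1. Set $u=\min\{w,\lceil\max\{2,\,b/m,\,(\nu w)^{1/3}\}\rceil\}$ and $t=\lfloor b/u\rfloor$.
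> 2. Using its own seed, each client picks $t$ blocks uniformly at random, and independently picks a uniform set of $u$ attributes in each. It sends these attributes.
> 3. Let $v_i\in\{0,\pm1\}^k$ contain the products within the sets sent by client $i$, and zeros elsewhere. Put $\gamma=\frac tm\cdot\frac{u(u-1)}{w(w-1)}$.
> 4. Return $\hat\mu=\frac1{n\gamma}\big(\sum_iv_i+\mathcal N(0,\sigma^2I_k)\big)$, where
> $$\sigma^2=C\log(1/\delta)\max\Big\{u,\ \frac{u^4}{w^2},\ \frac{t^2u^4}{mw^2\varepsilon^2}\Big\}.$$

**Theorem 6.1.** If $F\le1/w$ and $\delta>0$, then Algorithm 3 is an unbiased $(\varepsilon,\delta)$-DP $b$-bit scheme with $\mathcal E\le C\log(1/\delta)F$.

The parameter $u$ expresses the conflict between the constraints. A large $u$ yields more products per bit, while a small $u$ spreads each block over more clients.

### 6.1 Lower bounds

**Theorem 6.2.** If $F\le1/w$ and $\delta\le(nw)^{-2}$, then every sequential $(\varepsilon,\delta)$-DP $b$-bit scheme has
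$$\mathcal E\ge\frac{cF}{\log^2(nw)}.$$

Without privacy, sending whole blocks gives error $O(d/(nb))$. Without compression, the Gaussian mechanism gives error $\tilde O(1/n+k/(n\varepsilon)^2)$. The third term of $F$ therefore arises only from the combination.

For example, take $\varepsilon=1$, $b=w$, $m=w^{3/4}$ and $n=3w^2$. Either constraint alone allows error $\tilde O(w^{-5/4})$. Under both, the optimal error is $\tilde\Theta(w^{-1})$.

**Remark 6.3 (Scope).** The results of Section 4 are information-theoretic and lose a constant factor in accuracy. Theorem 5.1 concerns non-interactive schemes, which is the model of [1]. We do not know whether the full product can be necessary for interactive schemes.

## A Proof of Lemma 4.1

Take a scheme attaining $M_\alpha(b)$. On input $x$, let $W$ output $(I,R,\mathsf{enc}_I(x,R))$, where $I$ is uniform on $[M]$. The pair $(I,R)$ is shared, so only $b$ bits are sent. Define
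$$\Delta(P,P')=\sum_y\frac{(PW(y)-P'W(y))^2}{PW(y)+P'W(y)},$$
with $0/0=0$. This function is jointly convex. It is at least $2h^2(PW,P'W)$, where $h^2(p,p')=1-\sum\sqrt{pp'}$.

Fix $q$, and suppose that $s=Pq-P'q>2\alpha$. By accuracy, the laws of $(R,Y^M)$ under $P$ and $P'$ are at total variation distance at least $0.8$. Their squared Hellinger distance is therefore at least $1-\sqrt{1-0.8^2}=0.4$. Given $R$, the messages are independent, so this distance is also at most $Mh^2(PW,P'W)$. Hence $\Delta(P,P')\ge0.8/M$.

Apply this bound to the pair $P'+t(P-P')$ and $P'$, and let $t\downarrow2\alpha/s$. Convexity gives
$$\Delta(P,P')\ge\frac{0.4s}{\alpha M}.\tag{1}$$

For functions $g$ with $|g|\le5\alpha M$, consider
$$\Phi(g;P,P')=(P-P')(q-Wg)+\frac{(P+P')Wg^2}{10\alpha M}.$$
If $s\le2\alpha$, then $g=0$ gives $\Phi\le2\alpha$. Otherwise, the choice $g=5\alpha M\,\frac{PW-P'W}{PW+P'W}$ gives $\Phi=s-2.5\alpha M\Delta\le0$ by (1).

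The function $\Phi$ is continuous, convex in $g$ and affine in $(P,P')$, on compact convex domains. By the minimax theorem, a single $g$ has $\Phi\le2\alpha$ for all pairs. Equal point masses give $Wg^2(x)\le10\alpha^2M$. Distinct point masses show that the values of $q-Wg$ lie in an interval of length at most $2\alpha$.

Let $a$ be the midpoint of the smallest and largest of these values, and put $g_q=g+a$. Then $|Wg_q-q|\le\alpha$, and in particular $|Wg_q|\le2$. Since $|a|\le1+5\alpha M$, we have $|g_q|\le B$. Adding a constant does not change the variance, so $Wg_q^2\le10\alpha^2M+4$. ∎

By Bernstein's inequality, for any $k'$ queries and $n\ge C(\alpha^{-2}+M)\log(2k')$,
$$\Pr\big[\,|\bar g_q-Pq|\le2\alpha\text{ for all }k'\text{ queries}\,\big]\ge0.95.\tag{2}$$

## B Proof of Theorem 4.2

In each privacy proof we fix a client $i$ and condition on the other reports, whose law does not depend on $x_i$. We then use the following criterion.

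**Lemma B.1.** Suppose that, for every value $x$ of the record, the output law $P_x$ has density $\Lambda_x$ with respect to one probability measure $Q$, and that
$$\mathbb E_Q(|\Lambda_x-1|-\varepsilon/4)_+\le\delta/4 .$$
Then $P_x(E)\le e^\varepsilon P_{x'}(E)+\delta$ for all $x,x',E$.

*Proof.* We have $|P_x(E)-Q(E)|\le\varepsilon Q(E)/4+\delta/4$, and the same holds for $x'$. Eliminate $Q(E)$ and use $\frac{1+\varepsilon/4}{1-\varepsilon/4}\le\min\{e^\varepsilon,5/3\}$. ∎

**Privacy.** Put $\eta=\lambda/n$. The stated number of clients ensures $\eta B\le1$ and $\eta\le c\varepsilon$.

Delete client $i$'s term from each $\bar g_q$. Let $Q$ be the resulting law of $\hat\theta$. For each $\theta$, let $\rho_\theta$ be the law on $\mathcal Q'$ proportional to the resulting summands in step 2. Restoring a report $y$ multiplies $Q(\theta)$ by $1/(a_\theta Z)$, where
$$a_\theta=\mathbb E_{q\sim\rho_\theta}e^{\eta g_q(y)},\qquad Z=\mathbb E_{\theta'\sim Q}\,a_{\theta'}^{-1}.$$
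Both numbers lie in $[1/e,e]$.

Put $u_\theta=\eta\,\mathbb E_{\rho_\theta}g_q(y)$ and $v_\theta=\eta^2\,\mathbb E_{\rho_\theta}g_q(y)^2$, and let $\bar u,\bar v$ be their averages under $Q$. Then $u_\theta^2\le v_\theta\le1$ and $\bar u^2\le\bar v\le1$. Taylor expansion gives, in turn,
$$a_\theta=1+u_\theta+O(v_\theta),\qquad Z=1-\bar u+O(\bar v),\qquad \frac1{a_\theta Z}=1-u_\theta+\bar u+O(v_\theta+\bar v),$$
with absolute constants.

Now average over $y\sim W(\cdot|x)$. The laws $Q$ and $\rho_\theta$ do not depend on $y$. Lemma 4.1 therefore gives $|\mathbb Eu_\theta|\le2\eta$ and $\mathbb Ev_\theta\le\eta^2V\le\eta$, and likewise for $\bar u,\bar v$. Thus $|\Lambda_x-1|\le C\eta\le\varepsilon/4$ everywhere, and Lemma B.1 applies with $\delta=0$.

**Accuracy.** Assume the event in (2) for $\mathcal Q'$, and put $s(\theta)=\max_{q\in\mathcal Q'}(\bar g_q-\theta q)$. By maximality of $\mathcal C$, some $\theta^*\in\mathcal C$ is within $2\alpha$ of $P$, so $s(\theta^*)\le4\alpha$.

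The weight of $\theta$ lies between $e^{-\lambda s(\theta)}/|\mathcal C|^2$ and $e^{-\lambda s(\theta)}$. Hence $s(\hat\theta)\le5\alpha$, except with probability $|\mathcal C|^3e^{-\lambda\alpha}=0.05$. If $\hat\theta\neq\theta^*$, the query that separates them, with the appropriate sign, gives
$$\|\theta^*-\hat\theta\|_{\mathcal Q}=(\theta^*q-\bar g_q)+(\bar g_q-\hat\theta q)\le9\alpha .$$
So the error is at most $11\alpha$ with probability at least $0.9$.

**Packing.** The sets of outputs that are $\alpha$-accurate for the different members of $\mathcal C$ are disjoint. By group privacy, each has probability at least $0.9e^{-\varepsilon n}$ on any fixed dataset. Thus $\varepsilon n\ge\log(0.9|\mathcal C|)\ge0.8H$. ∎

## C Proof of Theorem 4.4

**Accuracy.** Hoeffding's lemma gives $\log P_te^{\alpha q_t}\le\alpha P_tq_t+\alpha^2/2$. Since $P_{T+1}(x)\le1$ for every $x$, it follows that
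$$\frac1T\sum_t(Pq_t-P_tq_t)\le\frac{\log|\mathcal X|}{\alpha T}+\frac\alpha2\le\frac{3\alpha}2 .$$

Let $\Delta_t\ge0$ be the amount by which $q_t$ fails to maximize $\bar g_q-P_tq$. Its conditional mean is at most $\log(2k)/\lambda=\alpha/20$. So $\frac1T\sum_t\Delta_t\le\alpha$ with probability at least $0.95$.

On the event in (2), we have $\|P-P_t\|_{\mathcal Q}\le Pq_t-P_tq_t+\Delta_t+4\alpha$. Averaging over $t$ gives error at most $7\alpha$ with probability at least $0.9$.

**Privacy.** We use Pinelis's inequality [22, Theorem 3.5]. If a martingale in a Hilbert space starts at zero and has $T$ increments of norm at most $a$, then its final value $S$ satisfies
$$\Pr[\|S\|\ge u]\le2e^{-u^2/(2Ta^2)}.\tag{3}$$

Put $\eta=\lambda/n$ and $\beta=\log(C/\delta)$. The stated number of clients ensures
$$\eta B\sqrt{T\beta}\le c,\qquad\eta\sqrt{T\beta}\le c\varepsilon.\tag{4}$$

Let $Q$ be the law of $(q_1,\dots,q_T)$ when client $i$'s term is deleted from each $\bar g_q$. Write $\mathbb E_{t-1}$ for expectation under $Q$ given $q_1,\dots,q_{t-1}$. For a report $y$, define
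$$\xi_t(y)=\eta\big(g_{q_t}(y)-\mathbb E_{t-1}g_{q_t}(y)\big),\qquad S(y)=\sum_t\xi_t(y),\qquad A(y)=\sum_t\log\mathbb E_{t-1}e^{\xi_t(y)} .$$
The run with report $y$ has density $e^{S(y)-A(y)}$ with respect to $Q$. Hence $\Lambda_x=\mathbb E_ye^{S-A}$, where $y\sim W(\cdot|x)$.

Since $|\xi_t|\le1$, we have $0\le A(y)\le\eta^2\sum_t\mathbb E_{t-1}g_{q_t}(y)^2$. Thus $A\le1$ and $\mathbb E_yA\le\eta^2TV$.

The quantity $|e^{S-A}-1-S|$ is at most $2S^2+3A$ when $|S|\le1$, and is always at most $2e^{|S|}$. Put
$$U=|\mathbb E_yS|+2\mathbb E_yS^2+3\mathbb E_yA,\qquad\Gamma=\mathbb E_y\big[e^{|S|}\mathbf 1\{|S|>1\}\big].$$
Then $|\Lambda_x-1|\le U+2\Gamma$, and also $0\le\Lambda_x\le e+\Gamma$. Therefore
$$(|\Lambda_x-1|-\varepsilon/4)_+\le2\cdot\mathbf 1\{U>\varepsilon/4\}+2\Gamma.\tag{5}$$

We apply (3) to three martingales under $Q$.

- The scalar martingale $\mathbb E_yS$ has increments at most $4\eta$.
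- The function $S(\cdot)$, viewed in $L^2(W(\cdot|x))$, has increments of norm at most $2\eta\sqrt V$.
- For fixed $y$, the martingale $S(y)$ has increments at most $2\eta B$.

By the first two, except with probability $4e^{-\beta}$,
$$U\le C\big(\eta\sqrt{T\beta}+\eta^2VT\beta\big)\le\varepsilon/4,$$
where we used (4) and $V\le B$. The third gives $Q(|S(y)|>u)\le2e^{-2\beta u^2}$, and integrating yields $\mathbb E_Q\Gamma\le Ce^{-\beta}$. The mean of (5) is therefore at most $\delta/4$. Lemma B.1 shows that $(q_1,\dots,q_T)$ is private, and the output is a function of it. ∎

## D Proof of Theorem 5.1

### D.1 The separate costs

The workload has $k$ queries, with $\log k=O(\log^2d)$. Without privacy, assign $O(\alpha^{-2}\log k)$ clients to each table and let them send it. Hoeffding's inequality gives the first bound.

The same inequality shows that every distribution is within $\alpha$ of an empirical distribution on $O(\alpha^{-2}\log k)$ points. Hence $H=O(\alpha^{-2}d\log k)$. Without a bit budget $M=O(\alpha^{-2})$, so Theorems 4.2 and 4.4 give the other two bounds.

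### D.2 Every scheme is close to subsampling

Fix a deterministic encoder $\mathsf{enc}:\{\pm1\}^d\to\{0,1\}^w$, and let $X$ be uniform. For each message $y$ with $\pi_y=\Pr[\mathsf{enc}(X)=y]>0$, define
$$f_{j,y}(v)=\Pr[\mathsf{enc}(X)=y\mid X_{I_j}=v]\,/\,\pi_y .$$
This function has mean $1$. Call table $j$ *exposed* at $x$ if $f_{j,\mathsf{enc}(x)}(x_{I_j})>e^{w/4}$.

**Lemma D.1.** The expected number of tables exposed at $X$ is at most $8$.

*Proof.* Fix $y$ and eight tables. By Markov's inequality, each event $\{f_{j,y}(X_{I_j})>e^{w/4}\}$ has probability at most $e^{-w/4}$. Each table shares at most $7w/50$ coordinates with the other seven. Enlarge its event by allowing those coordinates to be changed arbitrarily. The enlarged events are independent, and each has probability at most $2^{7w/50}e^{-w/4}\le e^{-w/8}$.

By a union bound over $y$ and the tables, eight or more tables are exposed with probability at most $m^8(2/e)^w$. The expectation is thus at most $7+m^9(2/e)^w\le8$ for large $d$. ∎

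Put $D=\lfloor w/(2r)\rfloor$. Let $S_1,\dots,S_D$ be independent random subsets of a table, each containing every coordinate independently with probability $p=r/w$. For $U\subseteq[D]$, let $S_U$ be the symmetric difference of the sets $S_l$ with $l\in U$. Write $\hat f(S)=\mathbb E[f\chi_S]$.

**Lemma D.2.** If $f:\{\pm1\}^w\to[0,e^{w/4}]$ has mean at most $1$, then
$$\mathbb E\sum_{U\ne\emptyset}\hat f(S_U)^2\le d^{-48}.$$

*Proof.* The set $S_U$ contains each coordinate independently with probability
$$p_U=\tfrac12\big(1-(1-2p)^{|U|}\big)\in[p|U|/2,\ 1/2],$$
where we used $2p|U|\le1$. Put $\rho=p_U/(1-p_U)\le1$. Bonami's inequality [23] states that $\sum_S\rho^{|S|}\hat f(S)^2\le\|f\|_{1+\rho}^2$. Also $\mathbb Ef^{1+\rho}\le e^{\rho w/4}$, so $\|f\|^2_{1+\rho}\le e^{p_Uw/2}$. Hence
$$\mathbb E\hat f(S_U)^2=(1-p_U)^w\sum_S\rho^{|S|}\hat f(S)^2\le e^{-p_Uw/2}\le e^{-r|U|/4}\le d^{-50|U|}.$$
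The sum over $U\ne\emptyset$ is at most $(1+d^{-50})^D-1\le d^{-48}$. ∎

Now take a private, $1/10$-accurate, $b$-bit scheme. We may assume $n\le md\le d^{11}$, since otherwise both lower bounds hold.

Choose a table $J$ uniformly, choose $S_1,\dots,S_D\subseteq I_J$ as above, and put $\chi(x)=(\chi_{S_l}(x))_{l\le D}$. With probability $1-o(1)$, every $S_l$ has size at most $2r$ and every $S_U$ with $U\neq\emptyset$ is nonempty. The first claim is a Chernoff bound, and the second is Lemma D.2 with $f=1$. In this case the $D$ moments belong to the workload, and $\chi(X)$ is uniform on $\{\pm1\}^D$.

For the encoder $\mathsf{enc}_i(\cdot,R)$, define
$$\ell_{i,R}(y|z)=\Pr[\mathsf{enc}_i(X,R)=y,\ J\text{ not exposed}\mid\chi(X)=z].$$
Let $\bar\ell_{i,R}(y)$ be its average over uniform $z$. Then $p_{i,R}=1-\sum_y\bar\ell_{i,R}(y)$ is the probability that $J$ is exposed. With $f'_y=f_{J,y}\mathbf 1\{f_{J,y}\le e^{w/4}\}$, we have
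$$\ell_{i,R}(y|z)=\pi_y\sum_U\widehat{f'_y}(S_U)\prod_{l\in U}z_l .$$
By Parseval's identity,
$$\mathbb E_z|\ell_{i,R}(y|z)-\bar\ell_{i,R}(y)|\le\pi_y\Big(\sum_{U\ne\emptyset}\widehat{f'_y}(S_U)^2\Big)^{1/2}.$$

By Lemma D.2, the right side has mean at most $\pi_yd^{-24}$ over the choice of sets. By Lemma D.1, $p_{i,R}$ has mean at most $8/m$ over $J$. Using Markov's inequality twice, we can fix $J$ and sets as above such that
$$\sum_i\mathbb E_R\,p_{i,R}\le\frac{32n}m,\qquad\sum_i\mathbb E_{R,z}\big\|\ell_{i,R}(\cdot|z)-\bar\ell_{i,R}\big\|_1\le4nd^{-24}\le\frac1{100n}.\tag{6}$$

Define a mechanism $\mathcal M$ on records $z_i\in\{\pm1\}^D$ as follows. It draws each $x_i$ independently and uniformly from $\chi^{-1}(z_i)$, runs the scheme, and returns the estimates of the $D$ moments, clipped to $[-1,1]$. Call this vector $\hat\theta$. The mechanism inherits the privacy of the scheme. If the $z_i$ are i.i.d. with mean $\theta$, then $\|\hat\theta-\theta\|_\infty\le0.1$ with probability at least $0.9$.

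### D.3 Approximate DP

Let $\theta$ be uniform on $[-1,1]^D$. Given $\theta$, let the $z_{il}$ be independent signs with means $\theta_l$. Each $z_i$ is marginally uniform.

Define a second mechanism $\mathcal M'$ by changing the clients. Given $R$, client $i$ sends $y$ with probability $\bar\ell_{i,R}(y)$, without looking at $z_i$. With the remaining probability $p_{i,R}$, it joins a set $A$ and sends a message drawn from the true conditional law given $z_i$ and exposure. If that law is undefined, it sends an arbitrary message.

This changes the law of its message by at most $\|\ell_{i,R}(\cdot|z_i)-\bar\ell_{i,R}\|_1$ in total variation. By (6), the laws of $(\theta,z^n,\hat\theta)$ under $\mathcal M$ and $\mathcal M'$ are within $1/(100n)$.

Under $\mathcal M'$, the set $A$ is independent of $(\theta,z^n)$, and given $A$ the output depends on the data only through $(z_i)_{i\in A}$. Differentiating the product law gives
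$$\mathbb E\Big[\hat\theta_l\sum_{i\in A}(z_{il}-\theta_l)\,\Big|\,\theta,A\Big]=(1-\theta_l^2)\,\partial_{\theta_l}\mathbb E[\hat\theta_l\mid\theta,A].$$
Integrating by parts, the mean of this expression is $2\mathbb E[\theta_l\hat\theta_l]$. Accuracy fails with probability at most $0.11$, so this mean is at least $2(\frac13-0.05-2\cdot0.11)\ge\frac18$. With $T_i=\langle\hat\theta,z_i-\theta\rangle\le2D$, we obtain
$$\mathbb E\sum_{i\in A}T_i\ge D/8.\tag{7}$$

Put $u=\sqrt{2D\log(100en)}$. If $\mathcal M$ is run with $z_i$ replaced by an independent copy, its output is independent of $z_i$ given $\theta$. Hoeffding's inequality then bounds the probability that $T_i>u$ by $1/(100en)$. By privacy and $\delta\le1/(100n)$, this probability is at most $2/(100n)$ in the true run of $\mathcal M$. It is therefore at most $3/(100n)$ under $\mathcal M'$.

Now (6) and (7) give
$$D/8\le u\,\mathbb E|A|+0.06D\le32un/m+0.06D .$$
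Hence $n\ge cm\sqrt{D/\log d}\ge cm\sqrt d/\log d$.

### D.4 Pure DP

Let $\theta$ be uniform on $\{\pm1\}^D$, and run $\mathcal M$ with every $z_i=\theta$. Call the run a *success* if $\operatorname{sign}(\hat\theta)=\theta$. Let $E$ be the set of clients at which $J$ is exposed, and put $s=\lfloor320n/m\rfloor$. By accuracy, (6) and Markov's inequality, the event $\{\text{success},\ |E|\le s\}$ has probability at least $0.8$.

Given $(R,\theta)$, the messages and their exposure flags have a product law. In each factor, replace the unexposed part $\ell_{i,R}(\cdot|\theta)$ by its pointwise minimum with $\bar\ell_{i,R}$. By (6), this removes mass at most $0.01$ on average. Then increase that part to $\bar\ell_{i,R}$, which only adds mass. The resulting measure gives the event mass at least $0.79$.

For a fixed set $A$, let $\Pr_A$ be the law of the true run in which $z_i=\theta$ for $i\in A$ and the other $z_i$ are independent and uniform. On the event $\{E=A\}$, the measure just constructed coincides with $\Pr_A$.

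Changing $|A|$ records makes the input under $\Pr_A$ independent of $\theta$. Group privacy therefore gives $\Pr_A[\text{success}]\le e^{|A|}2^{-D}$. Consequently,
$$0.79\le\sum_{|A|\le s}\Pr\nolimits_A[\text{success}]\le(e(n+1))^s\,2^{-D}.$$
Thus $s\ge cD/\log d$, and $n\ge cmd/\log^2d$. ∎

## E Proof of Theorem 6.1

Since $b/m\le u\le w\le b$, we have $1\le t\le m$ and $b/2\le tu\le b$. Each product is reported with probability $\gamma$, so the estimator is unbiased. Put $a=u^2/w$.

**Privacy.** Fix a record $x$, and let $v,v'$ be independent reports of it. Put $p=2+\log(1/\delta)$ and $\kappa=(p-1)/\sigma^2$. The choice of $\sigma$ gives $\kappa\le1/\max\{u,a^2\}$ and $\kappa t^2a^2/m\le c\varepsilon^2$.

A block chosen in both reports contributes $\binom K2$ to $\langle v,v'\rangle$, where $K\le u$ is the overlap of two uniform $u$-subsets of that block. Counting common $j$-subsets gives $\mathbb E\binom Kj\le a^j/j!$. We claim that
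$$z:=\mathbb E\,e^{\kappa\binom K2}\le1+\kappa\,\mathbb E\Big[\tbinom K2e^{\kappa K^2/2}\Big]\le1+C\kappa a^2 .$$
Indeed, when $K\le e^3a$ the exponential is bounded by a constant, and $\mathbb E\binom K2\le a^2/2$. For $2\le j\le u$ with $j>e^3a$, we have $e^{\kappa j^2/2}\le e^{j/2}$ and
$$\Pr[K=j]\le(ea/j)^j\le(ea/j)^2e^{-2(j-2)}.$$
These terms also sum to at most $Ca^2$.

The number $K'$ of common blocks likewise satisfies $\mathbb E\binom{K'}j\le(t^2/m)^j/j!$. Therefore
$$\mathbb E\,e^{\kappa\langle v,v'\rangle}=\mathbb E\,z^{K'}\le e^{(z-1)t^2/m}\le1+\Big(\frac\varepsilon{4e}\Big)^2 .$$

Let $\Lambda_x$ be the density of $v/\sigma+\mathcal N(0,I)$ with respect to $\mathcal N(0,I)$. Let $\Lambda'$ be the same density with $\sqrt{p-1}\,v$ in place of $v$. Then $\Lambda_x=U_\rho\Lambda'$, where $U_\rho$ is the Ornstein–Uhlenbeck operator and $\rho=(p-1)^{-1/2}$. Gaussian hypercontractivity [23] states that $\|U_\rho f\|_p\le\|f\|_2$. Hence
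$$\|\Lambda_x-1\|_p^2\le\|\Lambda'-1\|_2^2=\mathbb E\,e^{\kappa\langle v,v'\rangle}-1\le\Big(\frac\varepsilon{4e}\Big)^2 .$$
It follows that $\mathbb E(|\Lambda_x-1|-\varepsilon/4)_+\le(\varepsilon/4)e^{-p}\le\delta/4$, and Lemma B.1 applies.

**Accuracy.** We have $n\gamma\ge\nu u/(4w)$ and $\gamma\ge ta/(2mw)$. Also $\nu\ge w$, because $F\le1/w$. Thus
$$\mathcal E\le\frac1{n\gamma}+\frac{\sigma^2}{n^2\gamma^2}\le C\log(1/\delta)\Big(\frac w{\nu u}+\frac{u^2}{\nu^2}+\frac k{n^2\varepsilon^2}\Big).$$
By the choice of $u$,
$$\frac w{\nu u}\le\frac1\nu+\frac{w^{2/3}}{\nu^{4/3}},\qquad\frac{u^2}{\nu^2}\le C\Big(\frac{w^2}{n^2}+\frac{w^{2/3}}{\nu^{4/3}}\Big).$$
Each of these terms is $O(F)$. ∎

## F Proof of Theorem 6.2

Put $k_0=\binom w2$ and $L=2\log(nw)$. Let $\mathcal E>0$ be any upper bound on the error of the scheme.

### F.1 The hard distributions

Identify $\theta_j\in\mathbb R^{k_0}$ with a symmetric $w\times w$ matrix $\Theta_j$ with zero diagonal. Draw $\theta_1,\dots,\theta_m$ independently from the density $p_0\propto\varphi\zeta^2$, where $\varphi$ is the density of $\mathcal N(0,c_0I/w)$ and
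$$\zeta(\theta_j)=\min\{1,(2-4\|\Theta_j\|_{\rm op})_+\}.$$

Under $\varphi$ we have $\mathbb E\|\Theta_j\|_{\rm op}\le C\sqrt{c_0}$. For a small constant $c_0$, it follows that $\int\varphi\zeta^2\ge1/2$. The density $p_0$ is Lipschitz and is supported on $\{\|\Theta_j\|_{\rm op}\le1/2\}$. Since $\zeta$ is $4\sqrt2$-Lipschitz,
$$\mathbb E\|\nabla\log p_0\|^2\le2\int\varphi\,\|\zeta\nabla\log\varphi+2\nabla\zeta\|^2\le Cw^3 .$$

Given $\theta$, draw independent vectors $G_{ij}\sim\mathcal N(0,\Sigma_j)$ with $\Sigma_j=I+\Theta_j$. Block $j$ of record $i$ is $\operatorname{sign}(G_{ij})$. Then $Pq=\frac2\pi\arcsin\theta_q$, so $\hat\theta_q=\sin(\pi\hat\mu_q/2)$ satisfies $\mathbb E\|\hat\theta-\theta\|^2\le2.5k\mathcal E$.

Let $S_{ij}$ be the score of $G_{ij}$ with respect to $\theta_j$. Given $\theta$, the scores are independent and centered. If $v\in\mathbb R^{k_0}$ corresponds to the matrix $\mathbf V$, then
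$$\langle v,S_{ij}\rangle=g^\top Ag-\operatorname{tr}A,\qquad A=\tfrac12\Sigma_j^{-1/2}\mathbf V\Sigma_j^{-1/2},$$
where $g=\Sigma_j^{-1/2}G_{ij}$ is standard Gaussian. Here $\|A\|_F\le\sqrt2\|v\|$, which also gives $\|S_{ij}\|\le\sqrt2(\|g\|^2+\sqrt w)$. The $\chi^2$ moment generating function yields, given $\theta$,
$$\mathbb E\,e^{\langle v,S_{ij}\rangle}\le e^{4\|v\|^2}\ \text{ for }\|v\|\le\tfrac16,\qquad\mathbb E\,e^{\|S_{ij}\|/6}\le e^{Cw},\qquad\mathbb E\|S_{ij}\|^2\le Cw^2.\tag{8}$$

### F.2 Accuracy forces correlation with the scores

Put $\rho^2=5k_0\mathcal E$. Let $\psi_j$ be the projection of $\hat\theta_j-\theta_j$ onto the ball of radius $\rho$, and put $T_{ij}=\langle\psi_j,S_{ij}\rangle$.

The projection has divergence $k_0$ inside the ball and nonnegative divergence outside it. Integrating by parts in $\theta_j$, with the Gaussian vectors and all coins fixed, gives
$$\mathbb E\Big\langle\psi_j,\ \nabla\log p_0(\theta_j)+\sum_iS_{ij}\Big\rangle\ge k_0\Pr[\|\hat\theta_j-\theta_j\|<\rho].$$
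By Markov's inequality, the probabilities on the right sum to at least $m/2$. Therefore
$$mk_0/2\le C\rho\,mw^{3/2}+\sum_{i,j}\mathbb E\,T_{ij}.\tag{9}$$

### F.3 Consequences of privacy

Rerun the scheme with record $i$ replaced by an independent copy. Define $T'_{ij}$ from this run and the original score $S_{ij}$. Put $T_i=\sum_jT_{ij}$ and $T_i'=\sum_jT'_{ij}$.

Given $\theta$, the new output is independent of the scores of client $i$. Hence $\mathbb ET_i'=0$. By (8), each of the events $|T'_{ij}|>6\rho L$ and $|T_i'|>6\rho\sqrt m\,L$ has probability at most $3e^{-L}$. By privacy, the corresponding events for $T_{ij}$ and $T_i$ have probability at most $10(nw)^{-2}$. Cauchy–Schwarz and (8) now give
$$\mathbb E\big[|T_{ij}|\,\mathbf 1\{|T_{ij}|>6\rho L\}\big]\le C\rho/n.\tag{10}$$

In the same way, the parts of $T_i$ and $T_i'$ beyond $6\rho\sqrt m\,L$ have absolute mean at most $C\rho m/n$. The laws of $T_i$ and $T_i'$ are within $\varepsilon+\delta$ in total variation. Since $L\delta\le C/n$, we conclude that
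$$\sum_{i,j}\mathbb E\,T_{ij}\le C\rho\big(n\varepsilon\sqrt m\,L+m\big).\tag{11}$$

### F.4 Combining privacy with the bit budget

Let $\mathcal F_i=\sigma(\theta,R,Y^i)$ and $s_{ij}=\mathbb E[S_{ij}\mid\mathcal F_i]$. Let $p$ be the probability of the observed message $Y_i$ given $\mathcal F_{i-1}$. By Jensen's inequality and (8), for all vectors $v_j$ of norm at most $1/6$,
$$\sum_j\langle v_j,s_{ij}\rangle\le\log(1/p)+4\sum_j\|v_j\|^2 .$$
Take $v_j=s_{ij}/(8\max\{1,\|s_{ij}\|\})$ and use $\mathbb E\log(1/p)\le b$. This gives
$$\mathbb E\sum_j\min\{\|s_{ij}\|^2,\|s_{ij}\|\}\le16b.\tag{12}$$

For a threshold $u\ge1$, let $E_{ij}=\{\|s_{ij}\|>u\}$ and $K_u=\sum_{i,j}\Pr[E_{ij}]$. By (12),
$$K_u\le\frac{16nb}u,\qquad\sum_{i,j}\mathbb E\big[\|s_{ij}\|^2\mathbf 1_{E_{ij}^c}\big]\le16nbu.\tag{13}$$
Jensen's inequality and (8) also give $K_u\le nm\,e^{Cw-u/6}$.

On $E_{ij}$ we use privacy. By (10),
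$$\sum_{i,j}\mathbb E[T_{ij}\mathbf 1_{E_{ij}}]\le6\rho LK_u+C\rho m .$$

On $E_{ij}^c$ we use the bit budget. Given $\mathcal F_i$, the later messages and the output are independent of $G_{ij}$. Therefore
$$\mathbb E[T_{ij}\mathbf 1_{E_{ij}^c}]=\mathbb E\langle\psi_j,s_{ij}\mathbf 1_{E_{ij}^c}\rangle .$$
The truncated scores have conditional means
$$a_{ij}=\mathbb E[s_{ij}\mathbf 1_{E_{ij}^c}\mid\mathcal F_{i-1}]=-\mathbb E[S_{ij}\mathbf 1_{E_{ij}}\mid\mathcal F_{i-1}].$$
For a unit vector $v$, (8) gives $\mathbb E[(|\langle v,S_{ij}\rangle|-6L)_+\mid\mathcal F_{i-1}]\le18e^{-L}$. Hence
$$\|a_{ij}\|\le6L\Pr[E_{ij}\mid\mathcal F_{i-1}]+18e^{-L},$$
and the means contribute at most $C\rho(LK_u+m)$ in total.

The vectors $s_{ij}\mathbf 1_{E_{ij}^c}-a_{ij}$ are martingale differences in $i$. By orthogonality, Cauchy–Schwarz and (13), they contribute at most $4\rho\sqrt{mnbu}$. Altogether,
$$\sum_{i,j}\mathbb E\,T_{ij}\le C\rho\big(LK_u+\sqrt{mnbu}+m\big).\tag{14}$$

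### F.5 Conclusion

Recall that $\rho\le Cw\sqrt{\mathcal E}$ and $nb/m=\nu w$. By (9), any bound of the form $\sum_{i,j}\mathbb ET_{ij}\le C\rho m(\Xi+1)$ implies
$$\mathcal E\ge c\min\{1/w,\ w^2/\Xi^2\}.$$
We have three such bounds.

1. Inequality (11) gives $\Xi=n\varepsilon L/\sqrt m$, so $w^2/\Xi^2\ge k/(n\varepsilon L)^2$.
2. In (14), take $u=C'wL$ with $C'$ large enough that $K_u\le nm\,e^{-L}$. This gives $\Xi=w\sqrt{\nu L}$, so $w^2/\Xi^2=1/(\nu L)$.
3. In (14), take $u=(\nu w)^{1/3}$ and use (13). This gives $\Xi=L(\nu w)^{2/3}$, so $w^2/\Xi^2=w^{2/3}\nu^{-4/3}/L^2$.

Each of the three terms of $F$ is at most $1/w$. Hence $\mathcal E\ge cF/L^2$. ∎
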